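# Sharp corrective terms in left deviation inequalities for suprema of randomized empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=\sup_g\sum_{k\le n}Y_kg(X_k)$, where the functions $g$ take values in $[0,1]$ and $(X_k)$, $(Y_k)$ are independent i.i.d. sequences. The multipliers $Y_k$ are centered, with unit variance and an exponential moment on the left. Marchina's left deviation inequalities for $Z$ contain a corrective term. For every multiplier law, we construct classes, depending on $n$, which bound from below any corrective term $nV(\mathbb E[Z]/n)$ with $V$ nondecreasing. We also prove an inequality attaining this bound, up to a factor which tends to one as $\mathbb E[Z]/n\to0$.

It follows that a variance factor of order $n\sigma^2+\mathbb E[Z]$ is valid for Weibull right tails of exponent $\alpha$ exactly when $\alpha\ge1/2$, although it fails for some sub-Gaussian laws. We also find the best $\kappa$ in the factor $n\sigma^2+\kappa\mathbb E[Z]$, which is $\sqrt{2\pi}$ for Gaussian multipliers. For these multipliers, the bound $\mathbb P(Z<\mathbb E[Z]-nz)\le e^{-nz^2/2}$ holds for all $n$ and all classes if and only if $z\le2.42\ldots$

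## 1 Introduction and notations

In [10], Marchina bounds the deviations below the mean of suprema of unbounded empirical processes, and devotes a section to the following randomized ones. Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a space $\mathcal X$, and let $\mathscr G$ be a countable class of measurable functions from $\mathcal X$ to $[0,1]$. Let $Y_1,\dots,Y_n$ be independent copies of a real variable $Y$, independent of the $X_k$. Set
$$Z:=\sup_{g\in\mathscr G}\sum_{k=1}^nY_kg(X_k),\qquad \sigma^2:=\sup_{g\in\mathscr G}P(g^2),\qquad E_n:=\frac{\mathbb E[Z]}n\in\big[0,\mathbb E[Y_+]\big].$$

Throughout, $\mathbb E[Y]=0$, $\mathbb E[Y^2]=1$, and $\mathbb E[e^{-t_0Y}]<\infty$ for some $t_0>0$. Expanding the exponential on $\{Y<0\}$ provides $c>0$ such that
$$\mathbb E[e^{-tY}]\le1+\frac{t^2}{2(1-ct)}\qquad\text{for }0\le t<1/c.\tag{1.1}$$
Theorem 3.2 of [10] then gives
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2x}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)-cx\Big)\le e^{-x},\qquad V_n:=\sum_{k=1}^n\mathbb E[\zeta_k^2].\tag{1.2}$$
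Here we take the constant $1$ as envelope of $\mathscr G$, so that $\zeta_k$ is obtained from $2|Y|$ by keeping an upper part of mean $E_k$ and setting the rest to zero. Theorem 5.1 of [10] refines the terms $\sigma\sqrt{2nx}+cx$ but has the same corrective term $V_n$.

For multipliers bounded by one, Bousquet [4] on the right and Klein and Rio [7] on the left obtain the variance factor $n\sigma^2+2\mathbb E[Z]$. By contrast, for every unbounded $Y$, the ratio $V_n/\mathbb E[Z]$ tends to infinity as $E_n\to0$. The method of [10] is developed further in [11, 12], and other bounds for unbounded classes appear in [1, 3, 14]. Han and Wellner [6] study how the multiplier law affects the mean. Maillard and Saumard [8] treat exchangeable weights, with bounded weights for the fluctuations given the data. To our knowledge, the corrective term required by a given unbounded multiplier law has not been identified.

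The aim of this paper is to find how far (1.2) can be improved. We consider three questions:

- How small can $V_n$ be?
- When is a variance factor $n\sigma^2+\kappa\mathbb E[Z]$ valid, and with which $\kappa$?
- Does the right deviation inequality of [9] for Gaussian multipliers, which has no corrective term, hold on the left? The difficulty of this extension is what motivates Section 5 of [10].

The answers are stated in Sections 2, 3 and 4, and Section 5 contains the proofs.

We say that an inequality holds *universally* if, the law of $Y$ being fixed, it holds for all $n$, $P$, $\mathscr G$ and $x>0$. Our lower bounds concern such inequalities. We do not claim optimality for each fixed class.

**Notation 1.1.** For $t,x\ge0$, let
$$\ell(t):=\sup_{g\in\mathscr G}\log\mathbb E[e^{-tY_1g(X_1)}],\qquad \ell^{*-1}(x):=\inf_{t>0}\frac{\ell(t)+x}t .$$
By (1.1),
$$\ell(t)\le e^{\ell(t)}-1\le\frac{\sigma^2t^2}{2(1-ct)}\quad(t<1/c),\qquad\text{so that}\qquad n\ell^{*-1}(x/n)\le\sigma\sqrt{2nx}+cx.\tag{1.3}$$

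**Definition 1.2.** For $b\in[0,\infty]$, let
$$m_0(b):=\mathbb E[Y\mathbb 1_{Y>b}],\qquad m_1(b):=\mathbb E[Y(Y-b)_+],\qquad m_2(b):=\mathbb E[(Y-b)_+^2].$$
Let $\mu:=\sup m_1/m_0$ and $\nu:=\sup m_2/m_0$, the suprema being over $\{m_0>0\}$. For $\delta\ge0$, let
$$w(\delta):=\sup\big\{\mathbb E[m_2(B)]:\ \mathbb E[m_0(B)]\le\delta\big\},\tag{1.4}$$
where $B$ ranges over random variables with finitely many values in $[0,\infty]$.

The function $w$ is concave and nondecreasing, vanishes at $0$, and depends only on the right tail of $Y$. Taking $B\in\{0,\infty\}$ and using $m_2(0)\ge m_0(0)^2$, we get
$$w(\delta)\ge\delta\,\mathbb E[Y_+]\qquad\text{for }\delta\le\mathbb E[Y_+].\tag{1.5}$$

## 2 The size of the corrective term

### 2.1 Lower and upper bounds

**Theorem 2.1.** *Let $0<\delta\le\mathbb E[Y_+]$ and $0<v<w(\delta)-\delta^2$. For each $n$ there are a law $P$ and a finite class of indicator functions such that $\sigma\le1/n$, $E_n$ converges to a limit in $(0,\delta)$, and, for all large $z$,*
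$$\liminf_{n\to\infty}\mathbb P\big(Z<\mathbb E[Z]-z\sqrt n\big)\ge e^{-z^2/(2v)}.\tag{a}$$
*Consequently, let $V\ge0$ be nondecreasing and $K$ be a constant such that, universally (when $E_n>0$),*
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2xnV(E_n)}-K\sigma\sqrt{nx}-Kx/E_n\Big)\le Ke^{-x}.\tag{2.1}$$
*Then, for $0<\delta\le\mathbb E[Y_+]$,*
$$V(\delta)\ge\max\big(w(\delta)-\delta^2,\ w(\delta)/4\big).\tag{b}$$

In the simplest of these examples, $Z$ is the sum of the $nq$ largest multipliers, with $q=\mathbb P(Y>b)$. Each of them contributes its full value to the mean. Removing one costs only about its overshoot above $b$, because the next largest takes its place. This is why $m_0$ and $m_2$ appear in (1.4).

The next theorem shows that these examples are essentially the worst ones.

**Theorem 2.2.** *Universally,*
$$\mathbb P\Big(Z<\mathbb E[Z]-n\ell^{*-1}(x/n)-\sqrt{10\,xn\,w(E_n)}\Big)\le e^{-x},\tag{a}$$
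*and, when $E_n>0$,*
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2nx}\,\big(\sigma+\sqrt{w(E_n)}\big)-\Big(c+\frac1{2E_n}\Big)x\Big)\le e^{-x}.\tag{b}$$

The function $\ell_{\sigma^2,R}$ of [10] is a majorant of $\ell$. Hence (a) replaces $V_n$ by $5nw(E_n)$, both in (1.2) and in Theorem 5.1 of [10]. Inequality (b) removes the factor $5$ at the price of a larger linear term. By (1.5), $\delta^2=o(w(\delta))$ as $\delta\to0$, so the corrective term in (b) is asymptotically equal to the lower bound.

**Corollary 2.3.** *There is a constant $K$ such that, universally,*
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{Kx\,(n\sigma^2+\mathbb E[Z])}-Kx\Big)\le e^{-x},\tag{2.2}$$
*if and only if $\nu<\infty$.*

### 2.2 Application to particular tails

**Example 2.4 (Weibull tails).** Suppose that $\mathbb P(Y>y)\asymp\exp(-\gamma y^\alpha)$ as $y\to\infty$, with $\alpha,\gamma>0$. Integrating the tail gives, as $b\to\infty$,
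$$m_2(b)/m_0(b)\asymp b^{1-2\alpha},\qquad m_1(b)/m_0(b)\asymp b^{1-\alpha},\qquad\log(1/m_0(b))\asymp b^\alpha .$$
Therefore, for small $E_n$,
$$nw(E_n)\asymp\mathbb E[Z]\,\big(\log(1/E_n)\big)^{(1/\alpha-2)_+},\qquad\text{whereas}\qquad V_n\ge n\mathbb E[\zeta_n^2]\gtrsim\mathbb E[Z]\,\big(\log(1/E_n)\big)^{1/\alpha}.$$
Thus (2.2) holds exactly when $\alpha\ge1/2$. In particular, it needs no exponential moment on the right.

**Example 2.5 (A sub-Gaussian law for which (2.2) fails).** Let $Y$ be symmetric with $\mathbb P(|Y|=2^j)=\exp(-4^j-1)$ for $j\ge1$. Put the remaining mass on $\pm a$, where $a<1$ is chosen so that $\mathbb E[Y^2]=1$. Since $z^ke^{-z-1}\le\int_z^{z+1}u^ke^{-u}du$, we have $\mathbb E[Y^{2k}]\le1+k!\le(2k-1)!!$ for $k\ge2$. Hence $\mathbb E[e^{tY}]\le e^{t^2/2}$ for all $t$, as assumed in Example 5.4 of [10].

Let $\delta_j:=m_0(2^{j-1})$. On $\{Y>2^{j-1}\}$ we have $(Y-2^{j-1})^2\ge2^{j-2}Y$. For $j\ge3$ we also have $\log(1/\delta_j)\le4^j$, whence
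$$w(\delta_j)\ge\tfrac14\,\delta_j\sqrt{\log(1/\delta_j)} .$$
The factor $\sqrt{\log(1/E_n)}$ is therefore necessary under the sub-Gaussian hypothesis alone. Section 3 shows that it is superfluous for the Gaussian law itself.

**Example 2.6 (Power-type tails).** If $\mathbb P(Y>y)\asymp y^{-p}$ with $p>2$, then $w(E_n)\asymp E_n^{(p-2)/(p-1)}\asymp\mathbb E[\zeta_n^2]$. Here the optimal corrective term has the order of $n$ times the last summand of $V_n$.

## 3 Variance factors with leading constant one

**Theorem 3.1.** *If $\mu<\infty$, then for any $t>0$,*
$$\log\mathbb E\big[e^{t(\mathbb E[Z]-Z)}\big]\le n\big(e^{\ell(t)}-1\big)+t(1-e^{-\mu t})\,\mathbb E[Z].\tag{a}$$
*Consequently, universally,*
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2x\,(n\sigma^2+2\mu\mathbb E[Z])}-cx\Big)\le e^{-x}.\tag{b}$$
*Conversely, with no assumption on $\mu$, let $\kappa,K\ge0$ be constants such that, universally,*
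$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2x\,(n\sigma^2+\kappa\mathbb E[Z])}-Kx\Big)\le Ke^{-x}.$$
*Then $\kappa\ge2\mu$.*

**Remark 3.2.** Weibull tails thus have two thresholds. A variance factor of order $n\sigma^2+\mathbb E[Z]$ requires $\alpha\ge1/2$, and the constant one in front of $n\sigma^2$ requires $\alpha\ge1$.

The condition $\mu<\infty$ is equivalent to the boundedness of $\mathbb E[Y-b\mid Y>b]$ over $b\ge0$. It is a one-sided form of the condition of Bobkov and Götze [2] for the convex Poincaré inequality (see also [5]). That inequality forces exponential tails, so it does not reach the range $1/2\le\alpha<1$.

**Example 3.3 (Gaussian case).** Here $m_0$ is the Gaussian density and $m_1(b)=\mathbb P(Y>b)$. The Mills ratio decreases, so $\mu=\sqrt{\pi/2}$. Since $(e^z-1)/z\le1/(1-z/2)$ on $(0,2)$, (1.1) holds with $c=1/2$. Hence
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2x\,\big(n\sigma^2+\sqrt{2\pi}\,\mathbb E[Z]\big)}-x/2\Big)\le e^{-x},$$
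and $\sqrt{2\pi}$ cannot be decreased. For Rademacher multipliers $\mu=1$, and we recover the variance factor of [7].

## 4 The worst Laplace transform

The preceding results come from a reduction to a one-dimensional problem, which loses nothing on the exponential scale.

**Definition 4.1.** A *profile* is a random function
$$D(y)=A\max(y,-B^-)+(1-A)(y-B)_+ ,$$
where $(A,B,B^-)$ takes values in $[0,1]\times[0,\infty]^2$ and is independent of $Y$. For a random function $D$ independent of $Y$, set
$$\Psi_{t,\theta}(D):=\log\mathbb E[e^{-tD(Y)}]+t\,\mathbb E[D(\theta Y)].$$

**Theorem 4.2.** *Let $\theta,s\in(0,1]$ and $t>0$, with $\mathbb E[e^{-tY}]<\infty$. Let $L_n$ be the supremum of $\log\mathbb E[e^{t(\theta\mathbb E[Z]-Z)}]$ over all $P$ and $\mathscr G$ with $\sigma\le s$. Then*
$$\sup_n\frac{L_n}n=\lim_{n\to\infty}\frac{L_n}n=\sup\big\{\Psi_{t,\theta}(D):\ D\text{ a profile with }\mathbb E[A^2]\le s^2\big\}.$$

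For Gaussian multipliers, the inequality of [9] recalled as (5.3) in [10] implies $\mathbb P(Z>\mathbb E[Z]+nz)\le e^{-nz^2/2}$ for all $z>0$. Its left analogue is false, and we can locate exactly where this bound breaks down.

**Theorem 4.3.** *Let $Y$ be standard Gaussian, and let $t_*\approx2.42$ be the unique positive zero of*
$$f(t):=\mathbb P(Y\le t)-\tfrac12e^{-t^2/2}-t/\sqrt{2\pi}.$$
*If $0<z\le t_*$, then for all $n$, $P$ and $\mathscr G$,*
$$\mathbb P(Z<\mathbb E[Z]-nz)\le e^{-nz^2/2}.\tag{a}$$
*If $z>t_*$, there are laws and finite classes, depending on $n$, such that*
$$\liminf_{n\to\infty}n^{-1}\log\mathbb P(Z<\mathbb E[Z]-nz)>-z^2/2.\tag{b}$$

## 5 Proofs

We begin with two lemmas, one for each direction. The first modifies the martingale decomposition of [10] by shrinking the multipliers not yet revealed by a factor $\theta$. Averaging over an artificial future is also the idea of random playout in online learning [13].

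**Lemma 5.1.** *For $t>0$ and $\theta\in[0,1]$,*
$$\log\mathbb E\big[e^{t(\theta\mathbb E[Z]-Z)}\big]\le n\sup_D\Psi_{t,\theta}(D),$$
*where the supremum is over profiles satisfying*
$$\mathbb E[A^2]\le\sigma^2\qquad\text{and}\qquad\log\mathbb E[e^{-uAY}]\le\ell(u)\ \text{ for all }u\ge0.\tag{5.1}$$

*Proof of Lemma 5.1.* By monotone convergence and Fatou's lemma, we may assume that $\mathscr G$ is finite. Let $\mathcal F_k:=\sigma(X_i,Y_i:i\le k)$, with conditional expectation $\mathbb E_k$. Put
$$S_k(g):=\sum_{i<k}Y_ig(X_i)+\theta\sum_{i>k}Y_ig(X_i),$$
and let $g_k$ be the first maximizer of $S_k$. Define
$$\Delta_k(y):=\mathbb E\Big[\max_g\big(S_k(g)+yg(X_k)\big)-\max_gS_k(g)\,\Big|\,\mathcal F_{k-1},X_k\Big],\qquad A_k:=\mathbb E[g_k(X_k)\mid\mathcal F_{k-1},X_k].$$
Set $M_0:=\theta\mathbb E[Z]$ and $M_k:=\mathbb E_k[\max_g(S_k(g)+Y_kg(X_k))]$. Then $M_n=Z$ and $M_{k-1}=\mathbb E_{k-1}[\max_g(S_k(g)+\theta Y_kg(X_k))]$. Since $S_k$ does not involve $(X_k,Y_k)$,
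$$M_k-M_{k-1}=\Delta_k(Y_k)-\mathbb E_{k-1}[\Delta_k(\theta Y_k)].$$

Now work conditionally on $\mathcal F_{k-1}$. The pair $(A_k,\Delta_k)$ is a function of $X_k$, hence independent of $Y_k$. As $g_k$ is independent of $(X_k,Y_k)$, Jensen's inequality shows that $A_k$ satisfies (5.1).

The function $\Delta_k$ is convex with slopes in $[0,1]$, vanishes at $0$, and satisfies $\Delta_k(y)\ge A_ky$. On $[0,\infty)$, the difference $\Delta_k(y)-A_ky$ is therefore a mixture of the functions $(1-A_k)(y-b)_+$, $b\in[0,\infty]$. On $(-\infty,0]$, it is a mixture of the functions $A_k(-y-b)_+$. Thus $\Delta_k=\mathbb E[D\mid X_k]$ for a profile $D$ with $A=A_k$. Jensen's inequality gives $\log\mathbb E_{k-1}[e^{-t(M_k-M_{k-1})}]\le\Psi_{t,\theta}(D)$, and iterating over $k$ proves the lemma. □

The second lemma realizes every finitely valued profile by a class. It elaborates on the familiar example of the class of all small sets.

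**Lemma 5.2.** *Let $D$ be a profile with finitely many values, and let $\theta\in(0,1]$. Let $\Sigma_n$ be a sum of $n$ independent copies of $D(Y)-\mathbb E[D(\theta Y)]$. There are a constant $c_0$ and, for each $n$, a law $P$ and a finite class $\mathscr G$ with the following properties.*

*(i) $\sigma^2\le\mathbb E[A^2]+n^{-2}$. If $A=0$, the class consists of indicator functions.*

*(ii) For all real $z$, $\ \mathbb P(Z-\theta\mathbb E[Z]<z)\ge\frac12\mathbb P(\Sigma_n<z-c_0\sqrt n)$.*

*(iii) If $\theta=1$ and $B^-=\infty$, then $E_n\to\mathbb E[(1-A)m_0(B)]$.*

*Proof of Lemma 5.2.* Suppose that $(A,B,B^-)=(a_j,b_j,b_j^-)$ with probability $p_j$, for $1\le j\le J$. Take $\mathcal X:=\{1,\dots,J\}\times\{1,\dots,n^3\}$, with $P$ the product of $(p_j)$ and the uniform law, and write $X_k=(J_k,U_k)$. Put
$$u_j^+:=\lfloor np_j\mathbb P(\theta Y>b_j)\rfloor,\qquad u_j^-:=\lfloor np_j\mathbb P(-\theta Y>b_j^-)\rfloor .$$
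Let $\mathscr G$ consist of all functions obtained as follows. On each row $j$, start from the constant $a_j$, raise at most $u_j^+$ values to $1$, and lower at most $u_j^-$ other values to $0$. At most $n$ points are raised, each of mass at most $n^{-3}$, which proves (i).

Let $I_j:=\{k:J_k=j\}$ and
$$T_j^\pm:=\max_{S\subset I_j,\ |S|\le u_j^\pm}\sum_{k\in S}(\pm Y_k),\qquad T:=\sum_j\Big(a_j\sum_{k\in I_j}Y_k+(1-a_j)T_j^++a_jT_j^-\Big).$$
The event $\Omega_0$ that the $U_k$ are distinct is independent of $(J_k,Y_k)_k$ and has probability at least $1-1/(2n)$. On this event $Z=T$, and in any case $|Z-T|\le\sum_k|Y_k|$. Hence $|\mathbb E[Z]-\mathbb E[T]|\le1/2$.

With the convention $0\cdot\infty=0$, we have for $\rho\in\{\theta,1\}$
$$\rho\,T_j^+\le u_j^+b_j+\sum_{k\in I_j}(\rho Y_k-b_j)_+ .\tag{5.2}$$
We claim that
$$\theta\,\mathbb E[T_j^+]=\theta np_j\,m_0(b_j/\theta)+O(\sqrt n)=u_j^+b_j+np_j\mathbb E[(\theta Y-b_j)_+]+O(\sqrt n).\tag{5.3}$$
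This is trivial if $\mathbb P(\theta Y>b_j)=0$. Otherwise, the two main terms differ by $O(1)$, and the upper bound follows from (5.2). For the lower bound, let $N_j$ be the binomial number of indices $k\in I_j$ with $\theta Y_k>b_j$. Selecting the first $\min(N_j,u_j^+)$ of them gives
$$\mathbb E[T_j^+]\ge\mathbb E[\min(N_j,u_j^+)]\ \mathbb E[Y\mid\theta Y>b_j]=np_j\,m_0(b_j/\theta)-O(\sqrt n).$$

The same estimates hold for $T_j^-$, with $-Y$ and $b_j^-$ in place of $Y$ and $b_j$. Subtract (5.3) from (5.2) with $\rho=1$, do likewise for $T_j^-$, and sum with the weights appearing in $T$. On $\Omega_0$ this yields $Z-\theta\mathbb E[Z]\le\Sigma_n+c_0\sqrt n$, where $\Sigma_n$ is built from $(J_k,Y_k)_k$. This proves (ii), and (iii) follows from (5.3). □

For $\theta=1$, property (ii) and the central limit theorem show that, if $0<v<\operatorname{Var}D(Y)$, then
$$\liminf_{n\to\infty}\mathbb P\big(Z<\mathbb E[Z]-z\sqrt n\big)\ge e^{-z^2/(2v)}\qquad\text{for all large }z.\tag{5.4}$$

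In the sequel we write a profile as $D(y)=Ay+r^+(y)+r^-(y)$, where
$$r^+(y):=(1-A)(y-B)_+,\qquad r^-(y):=A(-y-B^-)_+ .$$
Note that $Ay\le D(y)\le y_+$. Hence, for $r=r^-$ or $r=r^++r^-$, the bound $e^{tr}\ge1+tr$ gives
$$e^{-t(Ay+r(y))}\le e^{-tAy}-t\,r(y)\,e^{-ty_+}.\tag{5.5}$$

### 5.1 Proofs of Section 2

*Proof of Theorem 2.1.* Choose a finitely valued $B$ with $\mathbb E[m_2(B)]>v+\delta^2$ and $\mathbb E[m_0(B)]<\delta$. The second inequality can be made strict by moving a small mass to $\infty$. Apply Lemma 5.2 with $A=0$, $B^-=\infty$ and $\theta=1$. Then $E_n\to\mathbb E[m_0(B)]\in(0,\delta)$. Since $0\le\mathbb E[(Y-B)_+]\le\mathbb E[m_0(B)]$, we have $\operatorname{Var}D(Y)>v$, and (a) is (5.4).

Suppose now that (2.1) holds and that $V(\delta)<v'<v<w(\delta)-\delta^2$. For fixed $x$ and large $n$, the deviation in (2.1) is at most $\sqrt{2xv'n}$ for these classes. Thus $e^{-xv'/v}\le Ke^{-x}$ for all large $x$, which is absurd. So $V(\delta)\ge w(\delta)-\delta^2$. Finally, by (1.5) and concavity,
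$$V(\delta)\ge V(\delta/2)\ge w(\delta/2)-\delta^2/4\ge w(\delta/2)/2\ge w(\delta)/4.\qquad\square$$

*Proof of Theorem 2.2.* If $E_n=0$, (a) is the Chernoff bound for any one function of $\mathscr G$. Otherwise, a supporting line of $w$ at $E_n$ provides $\kappa,\beta\ge0$ such that
$$\kappa E_n+\beta=w(E_n)\qquad\text{and}\qquad m_2(b)\le\kappa m_0(b)+\beta\ \text{ for all }b.\tag{5.6}$$
Let $D$ be a profile satisfying (5.1).

**Inequality (a).** Fix $t_1,t_2>0$ with $\ell(t_1)<\infty$, and set
$$t_3:=\tfrac32t_2,\qquad\frac1s:=\frac1{t_1}+\frac1{t_3},\qquad\frac1t:=\frac1s+\frac1{t_2},\qquad\lambda:=\kappa t_3,\qquad\theta:=(1-\lambda)_+ .$$
We claim that
$$t^{-1}\Psi_{t,\theta}(D)\le\ell(t_1)/t_1+\tfrac32\beta t_2.\tag{5.7}$$
If $\theta=0$, this follows from $D(y)\ge Ay$ and $t\le t_1$. Assume then that $\lambda<1$, and put $D^-(y):=Ay+r^-(y)$. By Hölder's inequality,
$$t^{-1}\Psi_{t,\theta}(D)\le s^{-1}\Psi_{s,\theta}(D^-)+t_2^{-1}\Psi_{t_2,\theta}(r^+).\tag{5.8}$$

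*The term in $r^+$.* For $0\le b<\infty$, consider
$$H:=e^{-t_2(Y-b)_+}-1+t_2(\theta Y-b)_+ .$$
Let $b_1:=b/(1-\lambda/2)$ and $d:=t_2\lambda b_1/2$. On $\{Y\le b_1\}$ we have $H\le0$. On $\{Y>b_1\}$, writing $\rho:=t_2(Y-b_1)$, we have $H=e^{-\rho-d}-1+(\theta\rho-d)_+$. Using $(1+d)e^{-d}\le1$ and $d(\theta\rho-d)_+\le\rho^2/4$, we get on this event
$$(1+d)H\le e^{-\rho}-1-d+\theta\rho+\tfrac14\rho^2\le\tfrac34\rho^2-\lambda\rho-d\le\tfrac34t_2^2\big((Y-b_1)^2-\kappa Y\big).$$
The last step uses $\lambda\rho/2+d=\lambda t_2Y/2=\frac34\kappa t_2^2Y$. By (5.6), $\mathbb E[H]\le\frac34\beta t_2^2$.

By convexity, multiplying both positive parts in $H$ by $1-A$ gives a quantity at most $(1-A)H$. Since $\log z\le z-1$, it follows that
$$t_2^{-1}\Psi_{t_2,\theta}(r^+)\le\tfrac34\beta t_2.\tag{5.9}$$

*The term in $D^-$.* Let $L(u):=\log\mathbb E[e^{-uAY}]\ge0$, $\eta:=1-e^{-L(s)}$ and $p:=\mathbb P(Y>0)$. Let $\bar r:=\mathbb E[r^-(Y)]$, which lies in $[0,m_0(0)]$ because $Y$ is centered. By (5.5), $\mathbb E[e^{-sD^-(Y)}]\le e^{L(s)}-s\bar r$. Also $r^-(\theta y)\le\theta r^-(y)$. Hence
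$$s^{-1}\Psi_{s,\theta}(D^-)\le L(s)/s+\bar r(\eta-\lambda).$$
The variable $W:=e^{-sAY-L(s)}$ has mean one and is at most $1-\eta$ on $\{Y>0\}$. The function $z\log z-z+1$ is nonnegative, and at least $(1-z)^2/2$ on $[0,1]$. By convexity of $L$,
$$\frac{L(t_1)}{t_1}-\frac{L(s)}s\ge\frac{sL'(s)-L(s)}{t_3}=\frac{\mathbb E[W\log W-W+1]}{t_3}\ge\frac{p\eta^2}{2t_3}.$$
Combining the last two displays and maximizing over $\eta$ gives
$$s^{-1}\Psi_{s,\theta}(D^-)\le\frac{\ell(t_1)}{t_1}+t_3\Big(\frac{\bar r^2}{2p}-\kappa\bar r\Big).$$
The bracket is convex in $\bar r$ and vanishes at $0$. At $\bar r=m_0(0)$ it is at most $\beta/2$, by (5.6) and the Cauchy–Schwarz inequality $m_0(0)^2\le p\,m_2(0)$. Together with (5.8) and (5.9), this proves (5.7).

Since $1-\theta\le\frac32\kappa t_2$, Lemma 5.1 and (5.6) now give
$$\frac{\log\mathbb E[e^{t(\mathbb E[Z]-Z)}]+x}t\le\frac{n\ell(t_1)+x}{t_1}+\frac32\,t_2\,nw(E_n)+\frac{5x}{3t_2}.$$
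Markov's inequality and optimization over $t_1$ and $t_2$ yield (a).

**Inequality (b).** Write $w:=w(E_n)$. Both $w$ and $\sigma$ are positive, since $E_n>0$. For $0<t<1/c$, set
$$v:=(\sigma+\sqrt w)^2,\qquad\epsilon:=\sqrt w/\sigma,\qquad\gamma:=1+1/\epsilon,\qquad\lambda:=\gamma\kappa t/2,\qquad\theta:=(1-\lambda)_+ .$$
We claim that
$$\Psi_{t,\theta}(D)\le\frac{t^2}2\Big(\frac{\sigma^2}{1-ct}+\epsilon\sigma^2+\gamma(\beta+\lambda)\Big).\tag{5.10}$$
For $\theta=0$ this follows from (1.3), so assume that $\lambda<1$. With $\phi(u):=e^{-u}-1+u$, we have
$$\Psi_{t,\theta}(D)\le\mathbb E[\phi(tD(Y))]-t\,\mathbb E[D(Y)-D(\theta Y)].$$
The function $\phi$ decreases on $(-\infty,0]$, and $\phi(u)-u^2/2$ decreases on $[0,\infty)$. Hence
$$\phi(tD(y))\le\phi(tAy)+\tfrac{t^2}2\big(2Ay\,r^+(y)+r^+(y)^2\big)\le\phi(tAy)+\tfrac{t^2}2\big(\epsilon A^2y^2+\gamma\,r^+(y)^2\big).$$
Moreover,
$$\mathbb E[r^+(Y)^2]\le\mathbb E[(1-A)m_2(B)],\qquad\mathbb E[D(Y)-D(\theta Y)]\ge\lambda\,\mathbb E[(1-A)m_0(B/\theta)].$$
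Finally, $(1-\theta u)_+^2-(1-u)_+^2\le\lambda$ for all $u\ge0$. By homogeneity and (5.6),
$$m_2(b)\le m_2(b/\theta)+\lambda\le\kappa m_0(b/\theta)+\beta+\lambda .$$
The terms in $m_0$ cancel, by the choice of $\lambda$. Bounding $\mathbb E[\phi(tAY)]$ by (5.1) and (1.3), we obtain (5.10).

Now $(1+\epsilon)\sigma^2+\gamma w=v$ and $\gamma\lambda=v\kappa t/(2w)\le vt/(2E_n)$. With $c':=c+1/(2E_n)$, Lemma 5.1 gives, for $t<1/c'$,
$$\log\mathbb E[e^{t(\mathbb E[Z]-Z)}]\le\frac{nvt^2}2\Big(\frac1{1-ct}+\frac t{2E_n}\Big)\le\frac{nvt^2}{2(1-c't)}.$$
The usual sub-Gamma tail bound yields (b). □

*Proof of Corollary 2.3.* If $\nu<\infty$, then $w(\delta)\le\nu\delta$, and (2.2) follows from Theorem 2.2 (a) and (1.3). Conversely, since $E_n\le1$, (2.2) implies (2.1) with $V(\delta)=K\delta/2$ and another constant. Theorem 2.1 then gives $m_2(b)\le w(m_0(b))\le2Km_0(b)$ for all $b$. □

### 5.2 Proof of Section 3

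*Proof of Theorem 3.1.* Let $\theta:=e^{-\mu t}$. We first show that
$$\mathbb E[(\theta Y-b)_+]\le\mathbb E[(Y-b)_+e^{-tY}]\qquad\text{for all }b\ge0.\tag{5.11}$$
We may assume that the left-hand side is positive. Put $h(b):=\mathbb E[(Y-b)_+]$ and $\chi(b):=m_1(b)/h(b)$, which is the mean of $Y$ under the weight $(Y-b)_+$. By Jensen's inequality, the right-hand side of (5.11) is at least $h(b)e^{-t\chi(b)}$.

For $b'>b$, the ratio $(y-b')_+/(y-b)$ is nondecreasing in $y>b$. By Chebyshev's association inequality, $\chi$ is therefore nondecreasing on $\{h>0\}$. The convex function $F(u):=\mathbb E[(uY-b)_+]=uh(b/u)$ satisfies, almost everywhere on $[\theta,1]$,
$$\frac{F'(u)}{F(u)}=\frac{m_0(b/u)}{u\,h(b/u)}\ge\frac{\chi(b/u)}{\mu u}\ge\frac{\chi(b)}{\mu u}.$$
Integrating gives $F(\theta)\le h(b)e^{-t\chi(b)}$, which proves (5.11).

Let $D$ satisfy (5.1), and put $r:=r^++r^-$. From (5.11) and $r^-(\theta y)\le r^-(y)$, we get $\mathbb E[D(\theta Y)]\le\mathbb E[r(Y)e^{-tY_+}]$. By (5.5) and $\log z\le z-1$, it follows that $\Psi_{t,\theta}(D)\le e^{\ell(t)}-1$. Lemma 5.1 gives (a), and (b) follows from (1.3) and $1-e^{-\mu t}\le\mu t$.

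For the converse, fix $0<a<1$ and $b$ with $m_0(b)>0$. Apply Lemma 5.2 to $D(y)=ay+(1-a)(y-b)_+$ with $\theta=1$. Then $\sigma^2\le a^2+n^{-2}$ and $E_n\to(1-a)m_0(b)$. Comparing the assumed inequality with (5.4), as in the proof of Theorem 2.1, we obtain
$$a^2+\kappa(1-a)m_0(b)\ge\operatorname{Var}D(Y)\ge a^2+2a(1-a)m_1(b).$$
Hence $\kappa\ge2a\,m_1(b)/m_0(b)$. Let $a\to1$ and take the supremum over $b$. □

### 5.3 Proofs of Section 4

*Proof of Theorem 4.2.* Lemma 5.1 gives the upper bound for every $n$. For the lower bound, let $D$ be a profile with $\mathbb E[A^2]\le s^2$. The vector $(\mathbb E[A^2],\mathbb E[e^{-tD(Y)}],\mathbb E[D(\theta Y)])$ is the mean of a bounded $\mathbb R^3$-valued function of $(A,B,B^-)$, so it lies in the convex hull of the range of that function. We may thus assume that $D$ has finitely many values.

Giving a small mass to the zero function ensures $\mathbb E[A^2]<s^2$ and changes $\Psi_{t,\theta}(D)$ arbitrarily little. The classes of Lemma 5.2 then satisfy $\sigma\le s$ for large $n$, and integrating (ii) gives
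$$L_n\ge n\Psi_{t,\theta}(D)-tc_0\sqrt n-\log2.\qquad\square$$

*Proof of Theorem 4.3.* We have $f(0)=0$, $f(\infty)=-\infty$ and
$$f'(t)=e^{-t^2/2}\big(1/\sqrt{2\pi}+t/2\big)-1/\sqrt{2\pi}.$$
The first term is log-concave, increases near $0$ and vanishes at infinity. So $f'$ is first positive and then negative, $f$ has a unique positive zero $t_*$, and $f<0$ exactly on $(t_*,\infty)$.

To prove (a), let $t\le t_*$. For a deterministic profile with parameters $(a,b,b^-)$, put
$$\Gamma(a,b,b^-):=e^{-t^2/2}\,\mathbb E[e^{-tD(Y)}]-1+t\,\mathbb E[D(Y)].$$
By concavity of the logarithm, any profile satisfies $\Psi_{t,1}(D)\le t^2/2+\mathbb E[\Gamma(A,B,B^-)]$. We show that $\Gamma\le0$. As $\Gamma$ is convex in $a$, it suffices to consider $a\in\{0,1\}$.

For $a=0$, the maximum over $b$ is at $b=0$, because $u\mapsto e^{-t^2/2-tu}+tu$ increases on $[0,\infty)$. Then $D(y)=y_+$, which is also the case $a=1$, $b^-=0$. For $a=1$, the symmetry of $Y$ gives
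$$\Gamma=t\int_{b^-}^\infty\big(1-e^{ty-t^2/2}\big)\,\mathbb P(Y>y)\,dy .$$
The integrand is first positive and then negative, so the maximum is at $b^-=\infty$ or $b^-=0$. The first value is $0$. Since $\mathbb E[e^{-tY_+}]=\frac12+e^{t^2/2}\mathbb P(Y>t)$, the second is $-f(t)\le0$. Lemma 5.1 and Markov's inequality with $t=z$ give (a).

To prove (b), let $D(y)=y_+$ with probability $p$, and $D(y)=y$ otherwise. Since $0\le f(t)+t/\sqrt{2\pi}\le1$, we have, uniformly in $t\ge0$ as $p\to0$,
$$\Psi_{t,1}(D)=\frac{t^2}2+\log\Big(1-p\Big(f(t)+\frac t{\sqrt{2\pi}}\Big)\Big)+\frac{pt}{\sqrt{2\pi}}=\frac{t^2}2-pf(t)+O(p^2).$$
The Cramér transform of $\mathbb E[D(Y)]-D(Y)$ at $z$ is therefore
$$I_p(z)=\frac{z^2}2+\sup_{t\ge0}\Big(pf(t)-\frac{(t-z)^2}2\Big)+O(p^2).$$
Now $f\le1$ everywhere, and $f\le f(z)/2<0$ near $z$. Hence $I_p(z)<z^2/2$ for small $p>0$. As $I_p$ is finite and convex on $(0,\infty)$, we also have $I_p(z')<z^2/2$ for some $z'>z$. Lemma 5.2 (ii) and Cramér's theorem bound the lower limit in (b) from below by $-I_p(z')$. □
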